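# THE QUORUM OF A REWARD ENSEMBLE: SHARP REGRET EXPONENTS UNDER LOG-CONCAVE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ensemble learner combines $N$ sampled rewards into a score, often the mean plus $a$ standard deviations, and queries the highest-scoring candidate. We determine its worst-case Bayesian regret exponents for every fixed convex or monotone score that respects shifts and rescalings of reward. The setting is a bounded linear logistic preference model with a log-concave prior and fresh, independent, exact posterior draws. The score enters the answer through one number $\kappa\in[1,N]$, its *quorum*. With $K$ candidates, $T$ rounds and dimension $d\gtrsim\log K$, the regret is
$$T\min\Big\{1,\ (K^{\kappa-1}d/T)^{1/\max\{2,\kappa\}}\Big\},$$
up to logarithms and an arbitrarily small power of $KT$. For mean-plus-dispersion selection, the polynomial dependence on $K$ disappears exactly when $a\ge\sqrt{N-1}$. For monotone scores we also find the exact exponent in fixed dimension, with unrestricted shortlists and known reward offsets. Finally, we treat dependent draws. Stratification can make regret linear. Over all couplings, computing a mean-plus-dispersion score with fixed $a$ to relative mean squared error $\varepsilon$ forces regret of order $\min\{T,\sqrt{dT/\varepsilon}\}$. A simple coupling attains this up to logarithms when $N\gtrsim1/\varepsilon$.

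## 1 INTRODUCTION

A reward ensemble offers several opinions about each response, and a preference learner must reduce them to one query. Common reductions are the average, a quantile, the maximum, and the average plus a multiple of the standard deviation. The choice determines how many members must favor a doubtful response before anyone is asked about it.

Optimistic Learning with Ensembles (OLE; Anonymous, 2027) studies the mean-plus-dispersion family. Under a log-concave prior it proves $\widetilde O(\sqrt{dT})$ Bayesian regret at the coefficient $a=\sqrt{N-1}$. A second guarantee lets both $N$ and $a$ grow with the horizon. These results do not cover its two-draw mean rule, Mean2, or the coefficients it uses with twenty members. It gives no matching lower bounds, and it leaves open whether negative dependence between draws helps in general. This raises the question: *what regret does a given way of drawing and combining a finite ensemble incur?*

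We give **matching regret exponents for every fixed convex or monotone score**, in OLE's statistical model with fresh independent exact draws (Theorem 3.1). The rate is set by the score's quorum, the least total support from the members that lifts the score to the top of their range. Mean2 has rate $\sqrt{KdT}$. Twenty draws with $a=2$ have rate $(KT)^{3/4}d^{1/4}$. Three draws with $a=1$ have rate $K^{(\sqrt3-1)/2}\sqrt{dT}$. At a fixed coefficient, the exponent of $T$ tends to one as the ensemble grows.

The formula yields **a sharp threshold at $a=\sqrt{N-1}$**. Below it, exponentially large shortlists can keep regret linear for a time exponential in $d$. For monotone scores with quorum above one, unrestricted shortlists put the dimension into the exponent of $T$. Allowing known reward offsets, we compute that exponent exactly (Theorem 3.3). It is $\max\{1/2,(d-1)/(d+3)\}$ for Mean2.

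We then identify **the regret cost of numerical precision**. Below the threshold, exploration of unlikely candidates depends on chance agreement among the draws, which variance reduction suppresses. Negative dependence cannot improve the exponents of Theorem 3.1, and stratification can stop learning entirely. We determine the best tradeoff between precision and regret over all couplings, for sufficiently large ensembles (Theorem 4.2).

## 2 ENSEMBLE SCORES FOR PREFERENCE EXPLORATION

In round $t$ the learner sees a prompt, a reference response and a shortlist $\mathcal Y_t$ of at most $K$ candidates. Let $g_\theta(y)$ be the reward of $y$ minus that of the reference. The learner draws $\theta^{(1)},\dots,\theta^{(N)}$, with $N\ge2$, and queries
$$y_t\in\arg\max_{y\in\mathcal Y_t}U_t(y),\qquad U_t(y)=h\big(g_{\theta^{(1)}}(y),\dots,g_{\theta^{(N)}}(y)\big).\tag{1}$$
Each draw has the exact posterior law. Given the past and the shortlist, the draws and the tie breaking are independent of the true parameter. The joint law of the draws is their *coupling*.

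A *score* is a continuous $h:\mathbb R^N\to\mathbb R$ with $h(\alpha z+\beta\mathbf 1)=\alpha h(z)+\beta$ for $\alpha\ge0$ and $\beta\in\mathbb R$. It is *monotone* if it is nondecreasing in each coordinate. OLE uses the convex scores
$$h_a(z)=\bar z+a\Big(\tfrac1N\sum_i(z_i-\bar z)^2\Big)^{1/2},\qquad a\ge0.$$
The **quorum** of a score is
$$\kappa(h)=\min\Big\{k\ge1:\ h(z)\ge1\text{ for some }z\in[0,1]^N\text{ with }\sum_iz_i\le k\Big\}.\tag{2}$$
Here $k$ is real, and $\kappa\le N$ because $h(\mathbf 1)=1$. One can read $z_i=0$ as a typical prediction and $z_i=1$ as the value needed to win the query.

### 2.1 Statistical model and objective

**Assumption 2.1** (Bounded linear preferences). The parameter $\theta^\star$ has a log-concave prior density on a convex body $\Theta\subset\mathbb R^d$ inside the ball of radius $B$. Rewards lie in $[0,1]$ throughout $\Theta$, and $g_\theta(y)=\psi_t(y)^\top\theta$ with $\|\psi_t(y)\|_2\le S$. The label $b_t$ is Bernoulli with mean $\sigma(g_{\theta^\star}(y_t))$, where $\sigma$ is the logistic function. Prompts, references and shortlists may depend on the history, and are independent of $\theta^\star$ given it.

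This is OLE's model. In the version *with offsets*, each gap may also contain a known additive constant. All our upper bounds allow offsets. Only Theorem 3.3 uses them in a lower bound.

The query regret is $R_T=\sum_{t\le T}[\max_yg_{\theta^\star}(y)-g_{\theta^\star}(y_t)]\le T$. For a given learner, $\mathfrak R(d,K,T)$ is the supremum of $\mathbb ER_T$ over instances with $B\le\sqrt d$ and $S\le1$. Throughout, $K,T\ge2$ and
$$\Gamma_T=d\log(1+2BS\sqrt T)+\tfrac18,\qquad L=1+\log(NKT),\qquad\bar\kappa=\max\{2,\kappa\}.$$

## 3 LEARNING GUARANTEES AND MATCHING LOWER BOUNDS

### 3.1 Selecting with independent reward samples

**Theorem 3.1** (Regret of an ensemble score). *Under Assumption 2.1, use (1) with independent draws and a fixed convex or monotone score $h$ of quorum $\kappa$.*

*(a) Every instance satisfies*
$$\mathbb ER_T\le C_hL^3\,T\,\big(K^{\kappa-1}\Gamma_T/T\big)^{1/\bar\kappa}.$$

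*(b) For each $\eta>0$ there are $c,C>0$, depending only on $h$ and $\eta$, such that whenever $d\ge C\log(K-1)$,*
$$\mathfrak R(d,K,T)\ge cT\min\Big\{1,\ (KT)^{-\eta}\big(K^{\kappa-1}d/T\big)^{1/\bar\kappa}\Big\}.$$
*The shortlists in (b) are fixed in advance.*

Table 1 evaluates the rate for several scores, using Lemma B.1.

| Score | Quorum | Worst-case regret |
|---|---|---|
| Maximum, or $h_a$ with $a\ge\sqrt{N-1}$ | $1$ | $\sqrt{dT}$ |
| $h_a$ with $N=3$, $a=1$ | $\sqrt3$ | $K^{(\sqrt3-1)/2}\sqrt{dT}$ |
| $h_a$ with $N=2$ and any $a<1$ | $2$ | $\sqrt{KdT}$ |
| $h_a$ with $N=20$, $a=2$ | $4$ | $(KT)^{3/4}d^{1/4}$ |
| $k$th largest, or mean of the $k$ largest, $k\ge2$ | $k$ | $(KT)^{1-1/k}d^{1/k}$ |

Table 1: **Rates from Theorem 3.1**, before capping at $T$, omitting logarithms and $(KT)^\eta$.

The upper bound rests on one inequality. Suppose the best candidate exceeds some level above the largest posterior mean with probability $F$. Then the best score exceeds that level with probability at least $e^{-N}F^\kappa/K^{\kappa-1}$. Fractional quorums arise because, under a log-concave law, travelling a fraction $z$ of the way into a tail of probability $p$ has probability at least $p^z/e$. A high score forces an uncertain query, and the total uncertainty of the queries is bounded.

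For the lower bound we construct a prior in $O(\log K)$ dimensions on which this inequality is nearly tight. We then use many independent copies of it. Appendices B.2–B.4 give the proofs.

**Corollary 3.2** (Thresholds for mean-plus-dispersion selection). *Fix $N$ and $a$, and use $h_a$ with independent draws.*

1. *If $a\ge\sqrt{N-1}$, then $\mathbb ER_T\le CL^3\sqrt{\Gamma_TT}$.*
2. *If $a<\sqrt{N-1}$, there is $c>0$ such that, for all large $d$ and some $K\le e^d$, we have $\mathfrak R(d,K,T)\ge cT$ for every $T\le e^{cd}$.*
3. *At fixed $d$ and $K=2$, the exponent of $T$ exceeds $1/2$ exactly when $1+a^2<N/2$.*

### 3.2 Unrestricted shortlists in fixed dimension

When $K$ is very large, geometry limits how many candidates can differ meaningfully. Monotone scores have integer quorums, and for them this regime also has an exact answer.

**Theorem 3.3** (Dimension in the exponent). *Fix $d$ and a monotone score of quorum $k$. Use independent draws in the model with offsets. As $T\to\infty$,*
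$$\sup_K\mathfrak R(d,K,T)=T^{1-1/\gamma+o(1)},\qquad\gamma=\max\Big\{2,\ k,\ \frac{2k+(k-1)(d-1)}4\Big\}.$$

The third term is attained by the uniform prior on a ball. Exploration then requires $k$ draws to land in one thin spherical cap. Approximating convex level sets by polytopes shows that the three terms account for every log-concave prior (Appendix B.5).

## 4 SAMPLING DESIGN AND PRECISION

### 4.1 Negative dependence

Call a coupling *negatively dependent* if, at every history, for every candidate and every $\lambda\ge0$,
$$\mathbb E_t\exp\Big(\lambda\sum_ig_{\theta^{(i)}}(y)\Big)\le\big(\mathbb E_t\exp(\lambda g_{\theta^{(1)}}(y))\big)^N.\tag{3}$$
Here $\mathbb E_t$ conditions on the past and the current shortlist. In dimension one, a block of $n$ draws is *stratified* if it has one member in each of the $n$ posterior quantile intervals of equal probability.

**Theorem 4.1** (Negative dependence and stratification).

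*(a) Theorem 3.1(b) holds for every coupling satisfying (3).*

*(b) Suppose the ensemble consists of $m<\kappa$ stratified blocks. There is a single instance with $d=1$ and $K=2$ on which $\mathbb ER_T\ge cT$ for all $T$, where $c>0$ depends only on $h$.*

A pair of opposite quantiles is one stratified block. With this pair, OLE's guarantee at $a=1$ therefore becomes linear regret at every $a<1$.

### 4.2 The price of a precise score

The score $h_a$ estimates $\mu_t(y)+as_t(y)$, where $\mu_t$ and $s_t$ are the posterior mean and standard deviation of the gap. A sampler has *precision* $\varepsilon$ if, in every instance and for every history and candidate,
$$\mathbb E_t\big(U_t(y)-\mu_t(y)-as_t(y)\big)^2\le\varepsilon\,s_t(y)^2.$$

**Theorem 4.2** (Precision against regret). *Fix $a\ge0$, use $h_a$, and let $0<\varepsilon\le1$.*

*(a) For every $N$ and every coupling of precision $\varepsilon$,*
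$$\mathfrak R(d,2,T)\ge c_a\min\{T,\sqrt{dT/\varepsilon}\}.$$

*(b) Let $N\ge200(1+a)^2/\varepsilon$. In each round, make all draws identical with probability $\varepsilon/(2+2a^2)$, and independent otherwise. This sampler has precision $\varepsilon$ and satisfies $\mathbb ER_T\le C_aL^3\sqrt{\Gamma_TT/\varepsilon}$.*

Independent draws have precision of order $1/N$, and their exponent of $T$ approaches one as $N$ grows. Part (b) keeps the same marginals and the same order of precision, with regret $\widetilde O(\sqrt{NdT})$.

### 4.3 Growing ensembles

The next bound allows $N$ and $a$ to depend on the horizon.

**Proposition 4.3** (Necessary calibration). *Use $h_a$ with independent draws, and let $0<\eta<1$. If*
$$1+a^2\le\min\{\eta N/32,\ (\eta\log T)^2/256\},$$
*then $\mathfrak R(1,2,T)\ge T^{1-\eta}/32$.*

A coefficient of order $\min\{\sqrt N,\log T\}$ is therefore necessary for $\widetilde O(\sqrt T)$ regret. OLE's Proposition B.6 shows that a logarithmic multiplier is needed for conditional coverage, and notes that it implies no regret lower bound.

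## 5 RELATED WORK

OLE is the closest work. We use its model and its information bound. Our exponential priors were suggested by the limiting posterior in its Proposition B.6, and its two-round example already contains an antithetic mean rule that declines to probe. Its bound at $a=\sqrt{N-1}$ has better logarithmic factors than ours and permits approximate, dependent draws. That coefficient is the constant in Samuelson's (1968) inequality. Maximum-over-sample selection appears in Janz et al. (2024), and mean-plus-dispersion selection in Chen et al. (2017).

It is known that too little sampling dispersion can damage bandit algorithms. Chapelle and Li (2011) examine this empirically. Honda and Takemura (2014) obtain polynomial frequentist regret from certain priors, and Phan et al. (2019) obtain linear regret from approximate inference. Pant et al. (2022) study combinations of several samples for independent arms. Hamidi and Bayati (2020) show exponentially long failures of uninflated linear Thompson sampling outside the correctly specified Bayesian setting. With isotropic random candidates, Singhvi et al. (2026) show that less dispersion can instead help. Our results use the correct prior and give matching exponents for a whole class of scores.

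Charging regret to information follows Russo and Van Roy (2016). Exponents other than two appear in the generalized information ratio of Lattimore and György (2021). Bounding the probability of an optimistic draw follows Agrawal and Goyal (2013). The sampler in Theorem 4.2(b) adapts the occasional Thompson steps of Jin et al. (2023). Janz et al. (2026) and Hwang and Oh (2026) analyze a different procedure, which acts on one member of a retained ensemble.

## 6 DISCUSSION AND CONCLUSION

For fresh independent posterior draws, the worst-case cost of a convex or monotone score can be read from the finite-dimensional problem (2). The analysis also shows that a more precise score can be a worse learner, and it identifies a coupling with the optimal tradeoff.

The results assume exact draws and hard maximization. They do not cover retained particles, dropout or softmax selection. The lower bounds are worst-case statements, and except in Theorem 4.1(b) the hard instance depends on $T$. They are therefore compatible with experiments in which mean selection wins. The constants can be large, and we have not removed the factor $(KT)^\eta$ from Theorem 3.1.

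## GUIDE TO THE APPENDIX

Appendix A states the imported facts. Appendix B proves the results of Section 3, and Appendix C those of Section 4.

## A IMPORTED RESULTS AND CONVENTIONS

The logistic likelihood is log-concave, so every posterior is log-concave. We use the following facts (Lovász & Vempala, 2007, Section 5).

- **(F1)** Linear images of log-concave laws are log-concave. A real log-concave $Z$ has a log-concave survival function, and $\Pr(Z\ge\mathbb EZ)$ and $\Pr(Z\le\mathbb EZ)$ are both at least $1/e$.
- **(F2)** If such a $Z$ has mean zero and variance one, then $\Pr(|Z|>u)\le e^{1-u}$.
- **(F3)** An isotropic log-concave density on $\mathbb R^d$ is bounded by a constant depending only on $d$.

Integrating (F2) gives $\mathbb EZ^4\le24e$. Hölder's inequality then gives $\mathbb EZ_+=\frac12\mathbb E|Z|\ge1/17$.

We also use Dudley's (1974) theorem. A convex body in a ball of radius $R$ is contained in a polytope within Hausdorff distance $\delta\le R$ that has at most $C_d(R/\delta)^{(d-1)/2}$ facets.

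Within a round we condition on the past and the shortlist, and drop the index $t$. Write
$$\mu^*=\max_y\mu(y),\qquad U^*=\max_yU(y),\qquad f=\big(\max_yg_{\theta^\star}(y)-\mu^*\big)_+,$$
$$F(u)=\Pr(f\ge u),\qquad v=\mathbb E\,s(y_t)^2.$$
Gaps lie in $[-1,1]$, so $f\le2$ and $s(y)\le1$. Let $W$ be the maximum of $|g_{\theta^{(i)}}(y)-\mu(y)|/s(y)$ over draws and candidates, with $0/0=0$. Put $A=\max_{\|z\|_\infty\le1}|h(z)|\ge1$. Then
$$|U(y)-\mu(y)|\le AWs(y)\quad\text{for all }y.\tag{4}$$
By (F2) and a union bound, $\Pr(W>L)\le1/T$ and $\mathbb EW^2\le5L^2$. After whitening the posterior, $W$ is at most the largest norm of a draw, so also $\mathbb EW^2\le Nd$. These bounds hold for every coupling.

## B PROOFS FOR PREFERENCE EXPLORATION

### B.1 Structure of the quorum

**Lemma B.1.** *(a) If $h$ is monotone, there is $I\subseteq[N]$ with $|I|=\kappa$ and $\min_{i\in I}x_i\le h(x)\le\max_ix_i$ for all $x$.*

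*(b) If $h$ is convex or monotone, there are $P\subseteq[N]$ and $z\in[0,1]^P$ such that $\sum_iz_i\le\kappa$, some $z_i$ equals one, and*
$$x_i\ge z_i\ \ (i\in P),\qquad x_i\le0\ \ (i\notin P)\qquad\Longrightarrow\qquad h(x)\ge1.$$

*(c) For $h_a$, let $k=\lceil N/(1+a^2)\rceil$. Then $N/(1+a^2)\le\kappa\le k$. If $k\in\{1,N\}$, then $\kappa=k$. Otherwise $\kappa=k-\xi$, where $\xi\in[0,1)$ solves*
$$(N-k+\xi)^2=\frac{Na^2}{1+a^2}\,(N-k+\xi^2).\tag{5}$$

*Proof.* Let $z$ attain the minimum in (2).

(a) Monotonicity gives $h(x)\le\max_ix_i$, so $I=\{i:z_i=1\}$ is nonempty. Suppose $\min_Ix_i=1$. For large $r$ we have $x\ge\mathbf 1-r(\mathbf 1-z)$ coordinatewise, so $h(x)\ge1-r+rh(z)\ge1$. Translation gives the lower bound for all $x$. Applying it to the indicator $\mathbf 1_I$ gives $\kappa\le|I|\le\sum_iz_i\le\kappa$.

(b) For monotone $h$, take $P=[N]$ and the vector $\mathbf 1_I$. For convex $h$, let $w$ be a subgradient at $z$. Homogeneity gives $h(x)\ge w^\top x$ for all $x$, and $w^\top z=h(z)\ge1$. Put $P=\{i:w_i>0\}$. Over $\{z'\in[0,1]^N:\sum_i z_i'\le\kappa\}$, the function $w^\top z'$ is maximized by filling the coordinates of $P$ in decreasing order of $w_i$. Since $\kappa\ge1$, the first is filled completely. This maximizer has the required properties.

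(c) On the cube, Cauchy–Schwarz gives $h_a(x)^2\le(1+a^2)\sum_ix_i/N$, which proves the lower bound. A vector with $j$ ones and $N-j$ zeros has score at least one exactly when $j\ge k$. Hence $k-1<\kappa\le k$, and the case $k=1$ follows.

A convex function attains its maximum over a polytope at a vertex. It therefore remains to test vectors with $k-1$ ones, one entry $1-\xi$, and $n=N-k$ zeros. Such a vector has score at least one exactly when the left side of (5) is at most the right side. Note that $Na^2/(1+a^2)\in[n,n+1)$. If $n=0$, this forces $\xi=0$. If $n\ge1$, the ratio $(n+\xi)^2/(n+\xi^2)$ increases strictly from $n$ to $n+1$ on $[0,1]$, which gives (5). □

### B.2 From score tails to regret

The first lemma is OLE's Lemma B.1 with a cruder constant. We include a proof that allows offsets.

**Lemma B.2.** *Every learner satisfies $\sum_{t\le T}\mathbb Ev_t\le13\,\Gamma_T$.*

*Proof.* Take a $1/(S\sqrt T)$-net of $\Theta$ with at most $(1+2BS\sqrt T)^d$ points. Bernoulli laws with logits $u,u'$ have relative entropy at most $(u-u')^2/8$. By the chain rule, the transcript law under any $\theta$ has relative entropy at most $1/8$ from the law under its nearest net point. Comparison with the uniform mixture over the net bounds the mutual information between $\theta^\star$ and the transcript by $\Gamma_T$.

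By Pinsker's inequality, label $t$ contributes information at least $2\operatorname{Var}_t\sigma(g_{\theta^\star}(y_t))\ge2\sigma'(1)^2s_t(y_t)^2\ge s_t(y_t)^2/13$, conditionally on the query. Sum over $t$. □

**Lemma B.3.** *The conditional expected regret of a round is at most $\mathbb Ef+A\sqrt{\mathbb EW^2}\,(17\,\mathbb Ef+\sqrt v)$.*

*Proof.* The query is conditionally independent of $\theta^\star$, so the regret is at most $\mathbb Ef+\mathbb E[\mu^*-\mu(y_t)]$. Let $y^\circ$ have mean $\mu^*$. Since $U(y_t)\ge U(y^\circ)$, inequality (4) gives $\mu^*-\mu(y_t)\le AW(s(y^\circ)+s(y_t))$. Also $s(y^\circ)\le17\,\mathbb E(g_{\theta^\star}(y^\circ)-\mu^*)_+\le17\,\mathbb Ef$. Apply Cauchy–Schwarz. □

**Lemma B.4.** *Let $k,\Lambda\ge1$ and $\bar k=\max\{2,k\}$. Suppose a score and a coupling satisfy, in every round and for all $u>0$,*
$$\Pr(U^*\ge\mu^*+u)\ge F(u)^k/\Lambda.\tag{6}$$
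*Then $\mathbb ER_T\le CA^2L^3\,T(\Lambda\Gamma_T/T)^{1/\bar k}$ for an absolute constant $C$.*

*Proof.* Assume $\Lambda\Gamma_T\le T$, since otherwise $R_T\le T$ suffices. By (4), $U^*-\mu^*\le AWs(y_t)$. The left side of (6) is therefore at most $A^2L^2v/u^2+1/T$.

Put $V=\Lambda(A^2L^2v+4/T)$. For $0<u\le2$ we obtain $F(u)^{\bar k}\le F(u)^k\le V/u^2$, and hence $F(u)\le2V^{1/\bar k}/u$. Integrating over $[1/T,2]$ gives
$$\mathbb Ef\le1/T+2LV^{1/\bar k}.$$
By Lemma B.2 and $\Gamma_T\ge1/8$, the average of $\mathbb EV_t$ over the rounds is at most $45A^2L^2\Lambda\Gamma_T/T$. Jensen's inequality now bounds $\sum_t\mathbb E(f_t+\sqrt{v_t})$ by $CAL^2T(\Lambda\Gamma_T/T)^{1/\bar k}$. Apply Lemma B.3 with $\mathbb EW^2\le5L^2$. □

### B.3 Proof of Theorem 3.1(a)

We verify (6) with $k=\kappa$ and $\Lambda=e^NK^{\kappa-1}$. Take $P$ and $z$ from Lemma B.1(b), and number the draws so that $z_1=1$. Fix $u>0$ and define
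$$x_i(y)=\frac{g_{\theta^{(i)}}(y)-\mu(y)}{\mu^*+u-\mu(y)}.$$
Then $U(y)\ge\mu^*+u$ exactly when $h(x(y))\ge1$.

Let $E_y$ be the event that $y$ is the first maximizer of $g_{\theta^{(1)}}$ and $x_1(y)\ge1$. These events are disjoint, and their probabilities $p_y$ sum to $F(u)$.

Fix $y$ with $p_y>0$. By (F1), the survival function of $x_i(y)$ is log-concave and is at least $1/e$ at zero. It is at least $p_y$ at one. Hence
$$\Pr(x_i(y)\ge z_i)\ge p_y^{z_i}/e\quad(i\in P),\qquad\Pr(x_i(y)\le0)\ge1/e\quad(i\notin P).$$
Intersect $E_y$ with these events for $i\ge2$. The intersection implies $U(y)\ge\mu^*+u$, and by independence it has probability at least $e^{-N}p_y^\kappa$. Disjointness and convexity give
$$\Pr(U^*\ge\mu^*+u)\ge e^{-N}\sum_yp_y^\kappa\ge e^{-N}K^{1-\kappa}F(u)^\kappa.$$
Lemma B.4 completes the proof. □

### B.4 The lower bound

**Construction.** Fix integers $q,D\ge1$ with $qD\le d$, a rate $M\ge1$, and $\tau,\Delta\in(0,1/2]$. A prompt has independent variables $X_{j,i}$, for $j\le D$ and $i\le q$, with density proportional to $e^{-Mx}$ on $[0,1]$. This density lies between $Me^{-Mx}$ and $2Me^{-Mx}$. The prompt's parameter coordinates are $X_{j,i}-1+\tau$.

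The reference reward is $1/2$. The shortlist contains a *safe* candidate of gap zero and $q^D$ *risky* candidates:
$$g(y)=\Delta(\bar X_y-1+\tau),\qquad\bar X_y=\frac1D\sum_{j\le D}X_{j,y_j},\qquad y\in[q]^D.$$
Use $m=\min\{T,\lfloor d/(qD)\rfloor\}$ independent prompts on disjoint coordinates, each for at most $n=\lceil T/m\rceil$ consecutive rounds. Give unused coordinates independent uniform priors on $[0,1]$. Assumption 2.1 holds with $B\le\sqrt d$ and $S\le1/2$. Put
$$G=\mathbb E\big(\max_y\bar X_y-1+\tau\big)_+.$$

Call a round *early* if the posterior density of the current prompt's variables is everywhere within a factor $e$ of their prior density.

**Lemma B.5.** *Suppose that, for every $\Delta$, the learner selects a risky candidate with probability at most $Q$ in early rounds. For $\Delta=\frac12\min\{1,(qQn)^{-1/2}\}$, we have $\mathbb ER_T\ge T\Delta G/(2e)$.*

*Proof.* Consider one prompt. Let $\nu$ count its risky queries so far, and let $\nu_{j,i}$ count those with $y_j=i$. Let $Y_{j,i}$ be the sum of $b_s-1/2$ over the latter queries. A label has log-likelihood $(b_s-1/2)g-\log(2\cosh(g/2))$, and $0\le\log\cosh(g/2)\le\Delta^2/8$. The oscillation of the total log-likelihood over the parameter set is therefore at most
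$$\Omega=\frac\Delta D\sum_{j,i}|Y_{j,i}|+\frac{\Delta^2\nu}8.$$
Stop when $\Omega$ first exceeds one or the prompt ends. Every round played up to this stop is early, so $\mathbb E\nu\le Qn$ at the stop.

Each increment of $Y_{j,i}$ has conditional variance at most $1/4$ and conditional mean at most $\Delta/4$ in absolute value. At the stop, this gives $\mathbb E|Y_{j,i}|\le\frac12\sqrt{\mathbb E\nu_{j,i}}+\frac\Delta4\mathbb E\nu_{j,i}$. Since $\sum_i\nu_{j,i}=\nu$ for each $j$,
$$\mathbb E\Omega\le\tfrac12\Delta\sqrt{qQn}+\tfrac38\Delta^2Qn<\tfrac12.$$
With probability at least $1/2$, all rounds of the prompt are thus early.

Every candidate has nonpositive prior mean gap, so its prior expected regret is at least $\Delta G$. Regret is nonnegative, so in an early round its posterior expected regret is at least $\Delta G/e$. Sum over rounds. □

**Proof of Theorem 3.1(b).** We use only (3), which independent draws satisfy. Put $x=K^{\kappa-1}d/T$.

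Lemma B.5 with $q=D=M=Q=1$ and $\tau=1/2$ gives, for every learner,
$$\mathfrak R(d,K,T)\ge c\min\{T,\sqrt{dT}\}.\tag{7}$$
This settles the cases $\kappa=1$ and $d\ge T$. Assume now that $\kappa>1$ and $d<T$, so that $n\le4qDT/d$.

*Probability of a risky query.* Define
$$\kappa_\tau=\min\Big\{\sum_iz_i:\ z\in[0,1]^N,\ h(z)\ge1-\tau\Big\}.$$
Compactness and continuity give $\kappa_\tau\to\kappa$ as $\tau\downarrow0$. Let $\zeta=\min\{1/2,\eta/(N+2)\}$. Fix $\tau$ with $\kappa_\tau\ge\kappa-\zeta/2$, and $M_0\ge1$ with $(2M)^N\le e^{\zeta M/2}$ for all $M\ge M_0$.

A risky $y$ can be selected only if its score is nonnegative. Its $N$ sampled values of $\bar X_y$ must then sum to at least $\kappa_\tau$. In an early round, $\mathbb E_te^{MD\bar X_y}\le e(2M)^D$. Write $K_0=q^D$. For $M\ge M_0$, Markov's inequality, (3) and a union bound allow us to take
$$Q=e^NK_0\,e^{-MD(\kappa-\zeta)}.\tag{8}$$

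*Value of the best candidate.* We have $\max_y\bar X_y=D^{-1}\sum_j\max_iX_{j,i}$, and
$$\pi:=\Pr\big(\max_iX_{j,i}\ge1-\tau/4\big)\ge1-\exp(-qe^{-M}\tau/4).$$
Consequently
$$G\ge\tfrac34\tau\pi^D,\qquad\text{and}\qquad G\ge\tau/2\ \text{ if }\ \pi\ge1-\tau/4.\tag{9}$$

*Size of the shortlist.* Fix an integer $q_0$ so large that
$$(1-\zeta)\log q_0\ge M_0,\qquad\exp(-q_0^\zeta\tau/4)\le\tau/4,\qquad q_0^{-\zeta}\le\tau/8.$$
If $K>q_0$, take $q=q_0$ and $D=\lfloor\log_q(K-1)\rfloor$. Otherwise take $q=D=1$. In both cases $K/(2q_0)\le K_0\le K-1$ and $D\le CK^\zeta$. The hypothesis on $d$ ensures $qD\le d$.

*Case 1: $\kappa\le2$ or $x\ge1$.* Here $x^{1/\bar\kappa}\le x^{1/2}$, so (7) suffices when $K\le q_0$. Otherwise take $M=(1-\zeta)\log q$. Then (9) gives $G\ge\tau/2$, and (8) gives $qQn\le CK^{(N+2)\zeta}/x$. Lemma B.5 yields $\mathbb ER_T\ge cT\min\{1,K^{-\eta}x^{1/2}\}$.

*Case 2: $\kappa>2$ and $x<1$.* Put $p=(K_0T/d)^{-1/\kappa}$ and $M=\max\{M_0,D^{-1}\log(1/p)\}$. Since $x<1$, the second entry is at least $\log q$. It is therefore the maximum when $q=q_0$. For either choice of $q$, we have $e^{-M_0}p\le e^{-MD}\le p$ and $qe^{-M}\le1$. Hence $\pi\ge qe^{-M}\tau/8$, and (9) gives
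$$G\ge cK^{-\zeta}K_0p\ge c'K^{-\zeta}x^{1/\kappa}.$$
By (8), $qQn\le CDp^{-\zeta}\le C'(KT)^{2\zeta}$. Lemma B.5 yields $\mathbb ER_T\ge cT(KT)^{-2\zeta}x^{1/\kappa}$, and $2\zeta\le\eta$. □

**Proof of Corollary 3.2.** By Lemma B.1(c), $\kappa=1$ exactly when $1+a^2\ge N$, and $\kappa>2$ exactly when $1+a^2<N/2$. Parts 1 and 3 follow from Theorem 3.1. For part 2, take $\eta=(\kappa-1)/(4\bar\kappa)$ and $K=\lfloor e^{d/C}\rfloor$, where we may assume $C\ge1$. The minimum in Theorem 3.1(b) equals one whenever $T\le K^{\min\{1,(\kappa-1)/2\}}$. □

### B.5 Proof of Theorem 3.3

Put $\beta=(k-1)(d-1)/2$, so that $\gamma=\max\{2,k,(k+\beta)/2\}$. In this subsection, $\lesssim$ hides constants and powers of $\log(2T)$ that depend only on $d$ and $h$.

**Lower bound.** Theorem 3.1(b) with $K=2$ supplies the first two entries of $\gamma$. For the third, let $\theta^\star$ be uniform on the unit ball and let $\delta>0$ be small. Choose $O(\delta^{-(d-1)/2})$ unit vectors $y$ such that every unit vector has inner product at least $1-\delta/4$ with one of them. Offer the gaps $(y^\top\theta-1+\delta)/4$ and a safe gap of zero, with reference reward $1/2$. With probability at least $\delta/4$ we have $\|\theta^\star\|\ge1-\delta/4$. The safe candidate therefore has expected regret at least $\delta^2/32$.

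By minimality of the quorum, $c_0=1-\max_{|I'|=k-1}h(\mathbf 1_{I'})$ is positive. If all $x_i\le1$ and the $k$th largest equals $1-r$, monotonicity gives $h(x)\le1-c_0r$. A risky query thus requires $k$ draws in one cap $\{y^\top\theta\ge1-\delta/c_0\}$.

Each cap has prior probability $O(\delta^{(d+1)/2})$. By a union bound, a risky query has probability $O(\delta^{k+\beta})$ under the prior. Safe labels are fair coins and leave the prior unchanged. With $\delta=cT^{-1/(k+\beta)}$, all queries are safe with probability at least $1/2$, independently of $\theta^\star$. The regret is at least $c'T^{1-2/(k+\beta)}$.

**Upper bound.** We first replace $K$ by a geometric count.

**Lemma B.6.** *Let $X$ be isotropic and log-concave on $\mathbb R^d$. Let $\mathcal C$ be a polyhedron with the origin in its interior, defined by finitely many affine constraints. Let $E$ be disjoint from $\mathcal C$, at distance at least $\delta\in[0,1]$ from it, with $\alpha=\Pr(X\in E)\ge1/T$. Then $k$ independent copies of $X$ all lie in $E$ and violate a common constraint with probability $\gtrsim\alpha^k\max\{\alpha,\delta\}^\beta$.*

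*Proof.* Let $R=1+\log(4dT)$ and $\mathcal Q=[-R,R]^d$. By (F2), $\Pr(X\notin\mathcal Q)\le\alpha/4$. Put $\mathcal C'=\mathcal C\cap\mathcal Q$. By (F3) and monotonicity of surface area for convex bodies, the points outside $\mathcal C'$ within distance $r\le1$ of it have probability at most $C_dR^{d-1}r$, where $C_d\ge1$.

Take $r=\max\{\delta/2,\alpha/(4C_dR^{d-1})\}$. The part $E'$ of $E\cap\mathcal Q$ farther than $r$ from $\mathcal C'$ has probability at least $\alpha/2$.

Dudley's theorem gives $\lesssim r^{-(d-1)/2}$ inequalities valid on $\mathcal C'$ such that each point of $E'$ violates one. By linear programming duality, each is implied by at most $d$ of the inequalities defining $\mathcal C'$. Points of $E'$ satisfy the inequalities of the cube. Thus $E'$ splits into $K'\lesssim\max\{\alpha,\delta\}^{-(d-1)/2}$ cells, each violating a single constraint of $\mathcal C$. All $k$ copies fall in one cell with probability at least $(\alpha/2)^k(K')^{1-k}$. □

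Fix a round and whiten the posterior. Each $g(y)-\mu^*$ becomes an affine function with gradient norm $s(y)$ that is nonpositive at the origin. Let $I$ be as in Lemma B.1(a).

*Low levels.* Let $u_0$ be the larger of $1/T$ and the smallest median of $f$. If $u_0>1/T$, apply Lemma B.6 to the draws in $I$, with $\mathcal C=\{f\le u_0/2\}$ and $E$ its complement. This gives $\Pr(U^*>\mu^*+u_0/2)\gtrsim1$. By (4), $\mathbb E(U^*-\mu^*)_+\le A\sqrt{Ndv}$. In either case, $u_0\lesssim\sqrt v+1/T$.

*Separating uncertainty scales.* Let $J=\lceil\log_2T\rceil$ and $\omega=1/(2J)$. For $0\le j\le J$, define $\rho_j=2^{j-J}$ and
$$f_j=\max\Big\{u_0,\ \max_{y:\,s(y)\le\rho_j}\big(g(y)-\mu^*\big)\Big\},$$
where an empty inner maximum is ignored. Then $f\le f_J$ and $\mathbb Ef_0\le u_0+\sqrt d/T$. Telescoping gives $f_J\le f_0+\sum_{j\ge1}((1-\omega)f_j-f_{j-1})_++f_J/2$. Therefore
$$\mathbb Ef\le2\,\mathbb Ef_0+2\sum_{j=1}^J\int_{u_0}^2\alpha_j(u)\,du,\qquad\alpha_j(u)=\Pr\big(f_{j-1}\le u<(1-\omega)f_j\big).\tag{10}$$

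*One scale and one level.* Fix $j$ and $u\ge u_0$ with $\alpha=\alpha_j(u)\ge1/T$. Let $E$ be the event in (10) and let $\mathcal C=\{f_j\le u\}$. Since $f_j$ is $\rho_j$-Lipschitz, their distance is at least $\omega u/\rho_j$. That distance is at most $R\sqrt d$, because $E$ meets $\mathcal Q$ and $0\in\mathcal C$. With $\delta=\min\{1,\omega u/\rho_j\}$, it follows that $u\lesssim\delta\rho_j$.

Suppose the draws in $I$ lie in $E$ and violate a common constraint of $\mathcal C$. Suppose also that every other draw has $f\le u_0$, which has probability at least $2^{-N}$. Some candidate then scores above $\mu^*+u$. Every candidate with $s(y)\le\rho_{j-1}$ has all its sampled gaps, and hence its score, at most $\mu^*+u$. So $s(y_t)>\rho_j/2$. Lemma B.6 gives
$$v\gtrsim\rho_j^2\,\alpha^k\max\{\alpha,\delta\}^\beta\ge(\rho_j\alpha\delta)^\gamma\gtrsim(\alpha u)^\gamma.$$
For the middle inequality, first note that $\rho_j^2\ge\rho_j^\gamma$. If $\alpha\ge\delta$, then $\alpha^{k+\beta}\ge\alpha^{2\gamma}\ge(\alpha\delta)^\gamma$. Otherwise $\alpha^k\delta^\beta=(\alpha/\delta)^k\delta^{k+\beta}\ge(\alpha/\delta)^\gamma\delta^{2\gamma}=(\alpha\delta)^\gamma$.

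Thus $\alpha_j(u)\lesssim1/T+v^{1/\gamma}/u$, and (10) gives $\mathbb Ef\lesssim v^{1/\gamma}+1/T$. Apply Lemma B.3 with $\mathbb EW^2\le Nd$. Lemma B.2 and Jensen's inequality give $\mathbb ER_T\lesssim T^{1-1/\gamma}$, uniformly in $K$. □

## C PROOFS FOR COUPLINGS AND PRECISION

Except for Theorem 4.1(a), the lower bounds here use the construction of Appendix B.4 with $q=D=1$. Write $X$ for a prompt's single variable. Its prior satisfies $\Pr(X>x)\le e^{-Mx}$.

### C.1 Proof of Theorem 4.1

Part (a) holds because the proof of Theorem 3.1(b) used only (3).

For (b), we have $\kappa>m\ge1$. Choose $\tau$ with $\kappa_\tau>m$, then $M\ge1$ with $N\log N/M<\kappa_\tau-m$, and take $\Delta=1/2$. Under the prior, all but one member of each stratified block are at most $\log N/M$. The sampled values of $X$ therefore sum to less than $\kappa_\tau$, and the safe candidate is selected. Its label leaves the prior unchanged, so this happens in every round. The regret is $TG/2$, with $G>0$. □

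### C.2 Proof of Theorem 4.2

(a) Take $\tau=1/2$ and $M=20(1+a)$. In an early round, $\mathbb E_tX^2\le2e/M^2$. The posterior mean $\mu_X$ and standard deviation $s_X$ of $X$ thus satisfy $\mu_X+as_X\le1/4$ and $s_X\le1/4$. A risky query requires the score of the sampled values of $X$ to reach $1/2$. By precision and Markov's inequality, this has probability at most $16\varepsilon s_X^2\le\varepsilon$. Apply Lemma B.5 with $Q=\varepsilon$ and $n\le2\max\{1,T/d\}$.

(b) Standardize one candidate's sampled gaps to $Z_1,\dots,Z_N$. Their empirical standard deviation differs from one by at most $|N^{-1}\sum_iZ_i^2-1|+|\bar Z|$. For independent draws, the root mean squared error of $h_a(Z)$ about $a$ is therefore at most
$$\frac{1+a+a\sqrt{24e}}{\sqrt N}\le\frac{10(1+a)}{\sqrt N}\le\sqrt{\varepsilon/2}.$$
For identical draws, the mean squared error is $1+a^2$. The mixture has precision $\varepsilon$.

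When the draws are identical, $U^*$ has the posterior law of the largest gap. Hence (6) holds with $k=1$ and $\Lambda=(2+2a^2)/\varepsilon$. Apply Lemma B.4 with $A\le1+a$. □

### C.3 Proof of Proposition 4.3

Take $\tau=\Delta=1/2$ and $M=\eta\log T$. The hypothesis implies $M\ge16$. By Cauchy–Schwarz, a risky query requires the sampled values to satisfy $\sum_iX_i^2\ge N/(4(1+a^2))$. Under the prior,
$$\mathbb Ee^{MX^2/2}\le1+\int_0^\infty\frac{Mx^2}2\,e^{Mx/2}\,2Me^{-Mx}\,dx=1+\frac{16}M.$$
The probability of a risky query is thus at most
$$\exp\Big(\frac{16N}M-\frac{MN}{8(1+a^2)}\Big)\le\exp\Big(-\frac{MN}{16(1+a^2)}\Big)\le T^{-2}.$$
Safe labels leave the prior unchanged. With probability at least $1/2$, independently of $\theta^\star$, every query is therefore safe. Since $G\ge e^{-M}/8$, the regret is at least $T^{1-\eta}/32$. □
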